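# Approximating the Monadic Theory of Durations and Weighted Timed Games over Bounded Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Vialard and Ouaknine recently showed that the value of a time-bounded weighted timed game can be approximated. We prove that bounded time makes an entire quantitative logic approximable. Its terms are built from truth values of MSO(<,+1) formulas, durations of finitely variable signals, and values of weighted timed games that read these signals as inputs. Terms are combined by arithmetic and by arbitrarily nested suprema and infima over signals. The games have any number of clocks, rates of either sign and final weights, but no weights on transitions.

We show that, over a bounded time interval, the value of every closed term can be computed to any precision. Neither the number of switches of a signal nor the number of moves of a game is bounded. In particular, quantitative inclusion between alternating timed automata with rates and final weights is approximable over bounded time.

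## 1 Introduction

Weighted timed games (WTGs) add costs and an adversary to the timed automata of Alur and Dill [1]. Comparing their value with a threshold is undecidable [3], even with two clocks and a time bound [14]. The value can be approximated in almost-divergent games [3, 5], but not in general [13]. Vialard and Ouaknine [21] proved that it can be approximated whenever the duration of plays is bounded.

For Boolean questions, the effect of a time bound is explained by a general theorem. Ouaknine, Rabinovich and Worrell [17] showed that the monadic second-order logic MSO(<,+1) of finitely variable signals is decidable over bounded intervals. This result underlies the theory of time-bounded verification [18], including the decidability of alternating timed automata over bounded time [15]. It says nothing about costs.

We ask whether costs obey a theorem of the same scope. A single game does not express how much more an implementation can cost than a nondeterministic specification on the same input. Nor does it express the regret of a schedule $X$ that is fixed before a disturbance $Y$ is known:
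$$\inf_X\ \sup_Y\ \Big(\mathsf{Val}_{\mathcal G}(X,Y)-\inf_{X'}\mathsf{Val}_{\mathcal G}(X',Y)\Big).$$
Such questions quantify over whole signals. We define a real-valued logic with these quantifiers (Definition 4). Its atoms are truth values of MSO(<,+1) formulas, durations, and values of WTGs with inputs. These games have no transition weights, and their values are truncated from above so that they are finite.

**Theorem 1.** *There is an algorithm that, given an integer $T\ge1$, a closed term $\varphi$ and a rational $\varepsilon>0$, computes a rational within $\varepsilon$ of the value of $\varphi$ over finitely variable signals on $[0,T)$.*

The difficulty is that a signal may oscillate at arbitrarily small scales, and an inner quantifier can read it at those scales. For instance, if the phases of $X$ have lengths $\lambda_1,\lambda_2,\dots$, then $\sum_i|\lambda_{2i-1}-\lambda_{2i}|$ is a term. No fixed sampling of $X$ determines it, even approximately.

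We show instead that every signal can be annotated, over a finite alphabet, so that a finite automaton estimates a given term on almost all subintervals at once. The annotation is verified by finitely many kinds of linear inequalities on durations. We call such terms *tame*, and we prove that every construct of the logic preserves tameness.

**Earlier work.** The closest result in discrete time is the approximate comparison of distance automata by Colcombet and Daviaud [6]; see also [7]. It approximates the supremum over words of the normalised minimum weight of a run. From it we take the use of Simon's factorisation forests [20] to approximate weighted runs. Our stacking of time units comes from [17], and the induction over time units follows [15]. We also use stopping-time decompositions from harmonic analysis [8] and a shifting argument of the kind used in [10].

Fränzle and Hansen [11] give a real-valued semantics to Duration Calculus, which has no quantifiers over signals. Dreier, Ganian and Hamm [9] approximately evaluate quantitative second-order queries on a given finite structure. Exact comparison of cardinalities makes MSO undecidable already on finite orders [2].

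**Structure of the article.** Section 2 defines the logic and tameness. Section 3 treats durations, Section 4 quantifiers, and Section 5 games. Section 6 proves Theorem 1 and gives its consequences and limits. The longer proofs are in the appendix. The proof of Theorem 1 does not use [21].

## 2 Definitions

### 2.1 Signals

A **signal** over a finite alphabet $\Sigma$ is a map $u:[0,|u|)\to\Sigma$ with finitely many discontinuities, where $0<|u|<\infty$. It is **elementary** if it is constant on $(0,|u|)$. Every signal is a finite concatenation of elementary ones.

An **interval** is a nonempty set $I=[s,t)$, and $u_I$ is the corresponding factor of $u$. The vector $\mu(u)\in\mathbb R^\Sigma$ gives the time spent in each letter. We write $|E|$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm. The associated Hausdorff distance is $\operatorname{dist}$. The empty set is at distance $0$ from itself and $\infty$ from every other set.

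A **morphism** is a map $h$ from signals to a finite semigroup that satisfies $h(uv)=h(u)h(v)$ and is invariant under increasing bijections of time. It is given by its finitely many values on elementary signals. A set of signals, or a function on signals, is **regular** if it factors through a morphism. We use two standard facts.

- The regular sets are, effectively, those definable in MSO(<) with finitely variable predicates. Up to a change of time a signal is a finite word, so this is a form of Büchi's theorem; see [19].
- (Simon [20].) For each morphism one can compute $H$ such that every signal has a factorisation tree of height at most $H$ of the following form. The leaves are elementary. At each node with more than two children, all the children have the same idempotent image.

### 2.2 Weighted timed games with inputs

**Definition 2.** A **WTG with inputs** in $\Sigma$ has finitely many clocks and finitely many locations, each owned by Min or Max. It has an initial location, rates $w(\ell,a)\in\mathbb Z$ and final weights $f(\ell)\in\mathbb Z$. Each of its finitely many transitions has a source, a target, a set of clocks to reset, two sets $A,A'\subseteq\Sigma$, and a guard. A guard is a conjunction of constraints $x\bowtie n$, with $x$ a clock, $n\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

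The game is played on a signal $u$ of length $T$, known to both players. It starts at time $0$ with all clocks zero. In a location entered at time $s$, the owner has two options.

- Take a transition at a time $t\in[s,T)$ at which its guard holds, provided that $u(t)\in A'$ and $u(r)\in A$ for all $s<r<t$.
- Wait until $T$, which ends the play.

A play ending in $\ell$ has weight $\int_0^T w(\ell(t),u(t))\,dt+f(\ell)$. An infinite play has weight $+\infty$. The value $\mathsf{Val}_{\mathcal G}(u)$ is the infimum, over Min's strategies, of the supremum of the weights of the resulting plays.

**Remark 3.** A goal is a location with rate $0$ and no outgoing transition. Final weights that are very unfavourable to the owner deter the players from waiting until $T$ elsewhere. Thus a one-letter alphabet gives the time-bounded games of [21], started from zero, once their transition weights have been moved to the end of the play as in [21, Section 4]. The sets $A,A'$ can also force a transition at each input event, which gives nondeterministic and alternating timed automata with rates.

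### 2.3 The logic

Predicates $X,Y,\dots$ range over subsets of $[0,T)$ whose indicator functions are signals.

**Definition 4.** **Terms** are given by
$$\varphi::=[\theta]\mid \mathsf{dur}(X)\mid \min(\mathsf{Val}_{\mathcal G}(X_1,\dots,X_k),r)\mid r\mid\varphi+\varphi\mid\varphi\cdot\varphi\mid\max(\varphi,\varphi)\mid\sup_X\varphi\mid\inf_X\varphi .$$
Here $r\in\mathbb Q$, $\mathsf{dur}(X)=|X|$, and $\mathcal G$ is a WTG with inputs in $\{0,1\}^k$. The term $[\theta]\in\{0,1\}$ is the truth value of an MSO(<,+1) formula whose free variables are predicates.

Every term is bounded by a computable constant. A quantifier can therefore be restricted by a formula $\theta$, by adding a large positive or negative multiple of $[\neg\theta]$. In particular, one can quantify over instants and intervals.

### 2.4 Schemes and tame quantities

A **marker** on an alphabet $\Gamma$ is a map $C:\Gamma\to\{0,1\}$. The discontinuities of $C\circ v$ in $(0,|v|)$ cut a signal $v$ into intervals, its **$C$-blocks**. A **check** is a pair $(C,c)$ with $c\in\mathbb Q^\Gamma$. It asks that $c\cdot\mu(v_B)\le0$ on every $C$-block $B$. It is **global** if $C$ is constant. The **penalty** for checks $(C_j,c_j)_{j\le k}$ is
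$$\mathsf{pen}(v)=\sum_{j\le k}\ \sum_{B\text{ a }C_j\text{-block}}\max\big(0,\ c_j\cdot\mu(v_B)\big).$$

**Definition 5.** A **scheme** over $\Sigma$ consists of a finite alphabet $\Gamma$, a map $\pi:\Gamma\to\Sigma$, a regular set $R$ of signals over $\Gamma$, finitely many checks, and a rational $\delta>0$. A signal $v\in R$ is **valid** if $\mathsf{pen}(v)=0$, and **accepted** if $\mathsf{pen}(v)\le\delta|v|$. We require every signal over $\Sigma$ to be $\pi v$ for some valid $v$.

A **quantity** $F$ assigns a set $F(u)\subseteq\mathbb R^d$ to each signal. Its domain $\{u:F(u)\neq\emptyset\}$ is a given regular set. It also comes with a bound $b$ such that $\|y\|\le b|u|$ for all $y\in F(u)$. A quantity is **regular** if $F(u)=|u|\gamma(u)$, where $\gamma$ is a regular function whose values are finite sets of rational vectors.

**Definition 6.** A scheme **$\varepsilon$-reduces** $F$ to a quantity $G$ over $\Gamma$ if, for each accepted $v$, there is a set $E$ with $|E|\le\varepsilon|v|$ such that
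$$\operatorname{dist}\big(F(\pi v_I),G(v_I)\big)\le\varepsilon|I|\qquad\text{for every interval }I\not\subseteq E.$$
The quantity $F$ is **tame** if an algorithm, given $\varepsilon$, produces a regular quantity $G$ and a scheme that $\varepsilon$-reduces $F$ to $G$. A bounded real function $\varphi$ on signals is tame if $u\mapsto\{|u|\varphi(u)\}$ is tame.

We always take $\varepsilon<1$, so the inequality applies to the whole signal. All our tameness statements are effective: each proof constructs the required algorithm from the data and algorithms in its hypotheses.

**Lemma 7.**

1. *If, for each $\varepsilon$, one can effectively $\varepsilon$-reduce $F$ to a tame quantity, then $F$ is tame. In particular, effective uniform limits of tame quantities, with error measured relative to $|u|$, are tame.*
2. *Tameness is preserved by adding components to the alphabet, restriction to a regular set, finite union, Cartesian product, and images under maps composed of rational linear maps and $\max$. Tame real functions are closed under $+$, $\cdot$ and $\max$.*

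*Proof.* A scheme over $\Gamma$ can be stacked on a scheme with alphabet $\Gamma$: impose both regular constraints, keep all checks, and take the smaller $\delta$. A signal accepted by the result is accepted by both schemes. Errors add, as do the measures of the exceptional sets. This proves the first item.

Likewise, finitely many schemes can be applied on separate components of one alphabet. This reduces the second item to regular quantities, for which it is immediate. ∎

For a measurable set $Z$, let $Z^\eta$ be the union of the intervals $I$ with $|Z\cap I|>\eta|I|$. The Hardy–Littlewood maximal inequality states that
$$|Z^\eta|\le 2|Z|/\eta.\tag{1}$$

**Lemma 8 (Summing errors).** *For tame $F$ and $\varepsilon>0$, one can compute a scheme and a regular quantity $G$ with domain $\pi^{-1}(\operatorname{dom}F)$ as follows. For each accepted $v$ there is a set $E$ with $|E|\le\varepsilon|v|$ such that*
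$$\sum_i\operatorname{dist}\big(F(\pi v_{I_i}),G(v_{I_i})\big)\le\varepsilon|I|$$
*whenever $I\not\subseteq E$ and $I_1,\dots,I_m$ are disjoint subintervals of $I$.*

*Proof.* Take an $\eta^2$-reduction to $|v|\gamma(v)$, with exceptional set $Z$. Make $\gamma$ empty outside the required domain. Inside that domain, replace $\gamma$ by $\{0\}$ wherever it is empty or contains a vector of norm greater than $b+1$. These changes affect only intervals contained in $Z$.

The sum is now at most $\eta^2|I|+(2b+1)|Z\cap I|$. Take $E=Z^\eta$ with $\eta$ small, and apply (1). ∎

## 3 Durations and cut points

For regular sets $K,K'$, let
$$\mathsf{Cut}_{K,K'}(u)=\{|u_1|:u=u_1u_2,\ u_1\in K,\ u_2\in K'\}.$$

**Theorem 9.** *The quantities $u\mapsto\{\mu(u)\}$ and $\mathsf{Cut}_{K,K'}$ are tame.*

*Proof idea.* Consider the nodes of a Simon tree, together with the dyadic intervals at which the density of the letters changes noticeably. Their total length is at most a constant times $|u|$, so boundedly many tracks suffice to draw a ruler around almost all of them. On a typical interval, either a ruler of the right size is available or the signal is homogeneous. An automaton can recognise both situations. The full proof is in Appendix A. ∎

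**Corollary 10 (Products).** *Let $F_1,\dots,F_r$ be tame and let $\theta(t_1,\dots,t_{r-1})$ be an MSO(<) formula. The union of the sets $F_1(u_1)+\dots+F_r(u_r)$, over all factorisations $u=u_1\cdots u_r$ whose cut points satisfy $\theta$, is a tame quantity.*

*Proof.* The truth of $\theta$ depends only on the images of the factors under a suitable morphism. By restrictions, unions and induction, we may assume that $r=2$ and that $\theta$ is true. By Lemma 8, we may assume that $F_i(u)=|u|\gamma_i(u)$ is regular. The product is then a finite union of quantities
$$\{\lambda y_1+(|u|-\lambda)y_2:\lambda\in\mathsf{Cut}_{K_1,K_2}(u)\},\qquad K_i=\{v:y_i\in\gamma_i(v)\}.$$
These are tame by Theorem 9 and Lemma 7. ∎

## 4 Quantifying over signals

### 4.1 Regular constraints

**Theorem 11.** *For a regular set $R$ over $\Gamma$ and a map $\pi:\Gamma\to\Sigma$, the quantity $\mathsf{Par}_R(u)=\{\mu(v):v\in R,\ \pi v=u\}$ is tame.*

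*Proof idea.* We use induction on the height of a Simon tree. Below an idempotent node, a run changes strongly connected component only boundedly often. Within a component, we give up a small fraction of the children and use them to connect independently chosen runs. What remains is a Minkowski sum, which a bounded product approximates. The full proof is in Appendix B. ∎

**Corollary 12 (Iteration).** *Let $F_1,\dots,F_r$ be tame and let $\mathcal L\subseteq\{1,\dots,r\}^+$ be a regular language. The union of the sets $\sum_lF_{i_l}(u_l)$, over all $m$, all $u=u_1\cdots u_m$ and all $i_1\cdots i_m\in\mathcal L$, is a tame quantity.*

*Proof.* By Lemma 8, assume that $F_i(u)=|u|\gamma_i(u)$ is regular. Annotate $u$ with a factorisation, and each factor with its index $i_l$ and a vector of $\gamma_{i_l}(u_l)$. The admissible annotations form a regular set $R$. The required quantity is a linear image of $\mathsf{Par}_R$. ∎

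### 4.2 Constraints with checks

**Lemma 13.** *For every regular $R$, every $\pi$ and every finite family of checks, the quantity $m_R(u)=\{\inf\{\mathsf{pen}(v):v\in R,\ \pi v=u\}\}$, with domain $\pi R$, is tame.*

*Proof idea.* If the partitions used by the checks are nested, we apply Corollary 12 once per check. In general, nesting can be arranged by discarding blocks of small total length. The full proof is in Appendix B. ∎

**Theorem 14.** *If $\varphi$ is a tame real function, so are $\sup_X\varphi$ and $\inf_X\varphi$.*

*Proof.* It suffices to treat the supremum. Take a scheme that $\varepsilon$-reduces $\varphi$ to a regular function $\gamma$, which we may take to be single-valued. For each value $z$ of $\gamma$, apply Lemma 13 to $R\cap\gamma^{-1}(z)$, projecting away both $X$ and the annotation. Call the result $m_z$. Then:

- For every $X$, some $z$ with $m_z(u)=0$ is within $\varepsilon$ of $\varphi(u,X)$.
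- If $m_z(u)<\delta|u|$, then $z$ is within $\varepsilon$ of $\varphi(u,X)$ for some $X$.

Now take a second scheme that estimates every $m_z(u_I)/|I|$ within $\delta/3$, with a common exceptional set of measure at most $\varepsilon|u|$. Output the largest $z$ whose estimate is defined and at most $\delta/2$. This output is a regular function. On every non-exceptional interval it is within $\varepsilon$ of $\sup_X\varphi$. ∎

## 5 Values of games with inputs

### 5.1 Games without clocks

**Definition 15.** An **arena** has a finite set $Q$ of states owned by Min or Max, rates $w(q,a)\in\mathbb Z$, and a set of edges $E_a\subseteq Q\times Q$ for each letter $a$. It also has a right action $q\cdot v$ of signals on $Q$, given by a morphism, which preserves owners and rates.

On input $u$, in state $q$ at time $s$, the owner may choose $t\in[s,|u|)$ and follow an edge of $E_{u(t)}$ from $q\cdot u_{[s,t)}$. The empty factor acts as the identity. Alternatively, the owner may wait until the end, finishing in $q\cdot u_{[s,|u|)}$.

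Given final weights $x\in[-\infty,+\infty]^Q$, plays are weighted as in Section 2.2. Let $\Phi_u(x)$ be the vector of values, indexed by the initial state. Write $\operatorname{fin}x$ for $x$ with its infinite entries replaced by $0$.

**Theorem 16.** *For every arena and every $x\in(\mathbb Q\cup\{\pm\infty\})^Q$, the quantity $u\mapsto\{\operatorname{fin}\Phi_u(|u|x)\}$ is tame. The positions and signs of the infinite entries of $\Phi_u(|u|x)$ form a regular function of $u$.*

*Proof idea.* Follow the vector of values backwards in time. While its finite entries are far apart, the game splits locally into two games with fewer finite entries. When they are close, compared with the time elapsed, we replace them by one number and start again. The error of each restart is charged to the interval just traversed, and Corollary 12 sums over the restarts. The full proof is in Appendix C. ∎

### 5.2 Adding the clocks

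**Lemma 17 (Replacement).** *For a tame real function $\varphi$ and $\varepsilon>0$, one can compute a morphism $g$ and a rational $\eta>0$ with the following property. Replacing disjoint factors of $u$, of total length at most $\eta|u|$, by factors with the same lengths and the same images under $g$ changes $\varphi(u)$ by at most $\varepsilon$.*

*Proof.* Take a scheme and a regular estimate $\gamma$ for precision $\varepsilon/2$. Choose a morphism $h$ that recognises $R$ and $\gamma$. For each marker, let $h$ also record whether it has an interior discontinuity, and its values at the start, just after the start, and just before the end. Put $g(u)=\{h(v):\pi v=u\}$.

Take a valid annotation $v$ of $u$, and annotate each new factor so that its image under $h$ is unchanged. The resulting $v'$ lies in $R$, and $\gamma(v')=\gamma(v)$. The blocks of $v$ and $v'$ induce the same partitions outside the replaced factors. Hence $\mathsf{pen}(v')\le2\eta|u|\sum_j\|c_j\|$. For small $\eta$, the signal $v'$ is accepted. ∎

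Following [17], we **stack** a signal $u$ of length $T$ into the signal $t\mapsto(u(t),\dots,u(t+T-1))$ of length $1$. A real function of stacked signals is extended to signals of every length by rescaling time linearly.

**Theorem 18.** *For each WTG with inputs $\mathcal G$ and each rational $r$, the function $\min(\mathsf{Val}_{\mathcal G},r)$ of the stacked input is tame.*

*Proof idea.* We use downward induction over time units. Within one unit, the game is played on an arena. The value of the remainder depends on the last reset times of the clocks. By Lemma 17, a finite amount of information about these times suffices, and the arena can record it. The full proof is in Appendix C. ∎

## 6 The algorithm and its consequences

> **Approximation Algorithm**
>
> **Input:** A horizon $T$, a closed term $\varphi$ and a precision $0<\varepsilon<1$.
>
> **Step 1:** Stack all predicates onto $[0,1)$.
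>
> **Step 2:** Compute a scheme that $\varepsilon$-reduces $\varphi$ to a regular function $\gamma$.
>
> **Step 3:** Enumerate finite sequences of elementary signals over $\Gamma$, with unspecified lengths, whose concatenation lies in $R$. For each, test by linear programming whether some positive lengths of sum $1$ satisfy all checks.
>
> **Step 4:** For the first valid signal $v$ found, **return** $\gamma(v)$.

*Proof of Theorem 1.* Stacking translates MSO(<,+1) over $[0,T)$ effectively into MSO(<) over $[0,1)$ [17]. Thus $[\theta]$ becomes a regular function. Durations are tame by Theorem 9, and game values by Theorem 18. By Lemma 7 and Theorem 14, every term is tame, so Step 2 is effective.

Step 3 terminates because every signal has a valid annotation. The returned number is correct by Definition 6, applied to the whole interval. ∎

**Corollary 19 (Quantitative inclusion).** *Given $T$, two WTGs with inputs $\mathcal G,\mathcal G'$, and an MSO(<,+1) formula $\theta$, one can decide whether some input satisfying $\theta$ gives both games a finite value. If so, one can approximate the supremum of $\mathsf{Val}_{\mathcal G}-\mathsf{Val}_{\mathcal G'}$ over these inputs to any precision.*

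*Proof.* Let $\beta$ bound all finite values. Then $\min(\mathsf{Val},\beta+1)-\min(\mathsf{Val},\beta)$ is the indicator of an infinite value. Hence the inputs in question have a $\{0,1\}$-valued indicator term $\chi$. Approximate $\sup\chi$ within $1/3$. Then use $\chi$ to restrict the supremum of the difference. ∎

Next, extend MSO(<,+1) with atoms $\varphi\ge0$ and $\varphi>0$, for terms $\varphi$. These include polynomial inequalities between durations. The **$\delta$-weakening** of a sentence in negation normal form replaces each such atom by $\varphi\ge-\delta$. The extended logic is $\delta$-decidable in the sense of Gao, Avigad and Clarke [12].

**Corollary 20.** *Given such a sentence, a horizon $T$ and a rational $0<\delta<1$, one can return a correct answer among "the sentence is false" and "its $\delta$-weakening is true".*

*Proof.* Encode instants by singletons. Replace each new atom by its term, and each maximal subformula without new atoms by its truth value in $\{-1,1\}$. Replace $\wedge,\vee,\forall,\exists$ by $\min,\max,\inf,\sup$.

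By induction, the resulting value is nonnegative if the sentence is true. If the value exceeds $-\delta$, the weakening is true. Approximate the value within $\delta/3$ and compare it with $-\delta/2$. ∎

**Remark 21 (Limits).** Theorem 1 cannot be strengthened in any of the following ways.

- *Exact thresholds.* Comparing a closed term with a rational is undecidable, by [14] and Remark 3.
- *Unbounded time.* Already MSO(<,+1) is then undecidable; see [17].
- *Elementary complexity.* Deciding MSO(<,+1) over bounded time is non-elementary [17].
- *Transition weights.* With such weights, a game reading input events simulates a min-plus automaton over $\mathbb Z$. Whether some word has positive weight is undecidable [16, 7]. The supremum of $\min(\mathsf{Val}_{\mathcal G},1)$ over encodings of words is $1$ in that case, and at most $0$ otherwise.

## Conclusion

Over bounded time, durations and values of games with rates remain approximable under any nesting of quantifiers over finitely variable signals. We have proved computability only. In particular, we do not improve the complexity bound of [21] for a single game.

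In our logic, games occur inside quantifiers, and the weight of a play is an integral plus a final weight. We do not know whether a game with unboundedly many moves remains approximable when the weight of a play is itself an arbitrary term.

## A Proofs of Section 3

We prove Theorem 9 with one scheme for both quantities. The construction is invariant under scaling, so assume $|u|=1$. Fix a perfect square $n\ge16$ and put $\eta=n^{-1/2}$. Constants in $O(\cdot)$ are absolute.

A **cut** of an interval $I$ is a point that divides $u_I$ into a signal of $K$ followed by a signal of $K'$. Write $d(A)=\mu(u_A)/|A|$ for the density on an interval $A$.

**Two families of intervals.** Let $h_0$ recognise $K$ and $K'$. Choose a morphism $h$ such that $h(v)$ determines $h_0(v)$ and the set of all pairs $(h_0(v_1),h_0(v_2))$ with $v=v_1v_2$. Let $\mathcal A_1$ consist of the nodes of a Simon tree of $u$ for $h$. Their total length is at most $H+1$.

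Choose $m\ge1$ so that the dyadic intervals of depth $m$ on which $u$ is not constant have total length at most $1/n$. Define **stopping** intervals from the top down. The interval $[0,1)$ is stopping. Another dyadic interval $S$ of depth at most $m$ is stopping if it has depth $m$, or if $\|d(S)-d(\hat S)\|>1/n$. Here $\hat S$ is its nearest strict stopping ancestor.

The stopping intervals with a given $\hat S$ partition it. Summing over them gives
$$\sum_S|S|\,\|d(S)-d(\hat S)\|_2^2=\sum_S|S|\,\|d(S)\|_2^2-|\hat S|\,\|d(\hat S)\|_2^2.$$
Over all $\hat S$, the right-hand sides telescope to at most $1$. The stopping intervals therefore have total length at most $n^2+2$. Let $\mathcal A_2$ consist of them and their dyadic parents.

The family $\mathcal A=\mathcal A_1\cup\mathcal A_2$ has total length at most $\Lambda=H+1+3(n^2+2)$, which does not depend on $u$. Put
$$n'=n\Lambda,\qquad N=n(2n+1)n',\qquad k=n(2n+2)\Lambda.$$

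**The scheme.** An annotation has a predicate $J$ and $2k$ tracks. Each track has a marker, and each of its blocks is either blank or a **ruler**. A ruler is divided into $N$ consecutive numbered intervals, its **cells**. Each cell has a label in $\mathbb D=\{0,1/n,\dots,1\}^\Sigma$.

A global check requires $|J|\le6|v|/n$. For each ruler $P$, and each of its cells $Y$ with label $z$, we require
$$|Y|=|P|/N,\qquad \|\mu(u_Y)-|Y|z\|\le|Y|/n.$$
For a fixed track and cell number, these are finitely many linear inequalities in $\mu(v_P)$. They are therefore checks, with weight zero on blank blocks. Set $\delta=1/(n^2N)$.

An interval $I$ is **resolved** by a ruler if it lies in that ruler and meets at least $n$ of its cells. A subinterval $G\subseteq I$ is **small** in either of two cases:

- $G\subseteq J$;
- $G$ lies in a ruler of which $I$ meets at least $n/3$ times as many cells as $G$ does.

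A **witness for $\mu$** on $I$, with its output, is one of the following.

1. The signal $u_I$ is elementary. Output its exact density.
2. A ruler resolves $I$. Output the mean label of the cells that $I$ meets.
3. There are $z\in\mathbb D$ and a partition of $I$ into intervals such that the first and last are small, and each other one is contained in $J$ or is a ruler with mean label within $3/n$ of $z$. Output $z$.

A **witness for $\mathsf{Cut}$** on $I$ is one of the following.

1. The signal $u_I$ is elementary. Then either all interior points are cuts or none is. Output $\{0,1/n,\dots,1\}$ or $\emptyset$ accordingly.
2. A ruler resolves $I$, which meets $r$ of its cells. Output the set of $i/r$ such that the $i$-th of these cells contains a cut.
3. There is a partition of $I$ into intervals, each containing a cut and each a union of at most three small intervals. Output $\{0,1/n,\dots,1\}$.
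4. All cuts lie in a prefix or a suffix of $I$, each of which is a union of two small intervals. Output the subset of $\{0,1\}$ indicating which of the two contain a cut.

There are finitely many possible outputs. The existence of a witness with a given output is an MSO property of $v_I$. For each quantity, let $\gamma(v_I)$ be the first witnessed output in a fixed order, or $\emptyset$ if there is none. The regular set $R$ requires that the annotation be well formed and that every $I\not\subseteq J$ have witnesses of both kinds.

**Accepted annotations give correct outputs.** Call a ruler $P$ **faulty** if one of its inequalities fails by more than $|P|/(nN)$. In an accepted annotation, the faulty rulers have total length at most $1/n$, and $|J|\le7/n$. Let $Z$ be the union of $J$ and the faulty rulers, and let $E=Z^\eta$. By (1), $|E|\le16\eta$.

Let $I\not\subseteq E$, so that $|Z\cap I|\le\eta|I|$. In a ruler that is not faulty, the cells have length $(1\pm1/n)|P|/N$, and their densities are within $3/n$ of their labels. A ruler containing $I$ cannot be faulty.

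Every small interval $G$ has length $O(\eta)|I|$. Indeed, either $G\subseteq Z\cap I$, or its ruler is not faulty. In the latter case, $I$ contains all but two of the cells it meets, so $|G|=O(1/n)|I|$.

Finally, in the third witness for $\mu$, the parts that are faulty or contained in $J$ have total length at most $\eta|I|$. Hence every witnessed output is within $O(\eta)$ of the corresponding quantity divided by $|I|$.

**Every signal has a valid annotation.** For $A\in\mathcal A$, let $A^*$ be $A$ extended by $n|A|$ on each side and intersected with $[0,1)$. The intervals $A$ and $A^*$ have total length at most $(2n+2)\Lambda$. The set $O$ of points lying in more than $k$ of them therefore has measure at most $1/n$.

Discard the intervals contained in $O$. A remaining interval that meets a component $[s,t)$ of $O$ contains $t$ or the points just before $s$. So every point lies in at most $2k$ remaining intervals, and they can be placed on $2k$ tracks. Make each one a ruler, with equal cells and labels within $1/n$ of the true densities.

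Let $J$ be the union of $O$, the non-constant dyadic intervals of depth $m$, and the points within $|A|/n'$ of an endpoint of some $A\in\mathcal A$. Then $|J|\le6/n$, and all checks hold. It remains to find witnesses for each $I\not\subseteq J$.

Suppose first that some $A\in\mathcal A$ meeting $I$ satisfies $|I|/n<|A|\le n'|I|$. Then $I\subseteq A^*$, so $A^*$ was not discarded. Its cells have length at most $(2n+1)n'|I|/N=|I|/n$. Hence it resolves $I$.

Otherwise, each $A\in\mathcal A$ meeting $I$ either is **short**, meaning $|A|\le|I|/n$, or satisfies $|A|>n'|I|$. In the latter case $A$ contains $I$, by the definition of $J$.

If $A$ is short, then $A\cap I$ is small. This is clear if $A^*$ was discarded. If not, its cells have some length $c\le|A|$. Then $A$ meets at most $3|A|/c$ cells. Since $|A^*\cap I|\ge n|A|$, the interval $I$ meets at least $n|A|/c$ cells.

*Witness for $\mathsf{Cut}$.* Take the lowest node of $\mathcal A_1$ containing $I$. If it is a leaf, then $u_I$ is elementary. Otherwise its children meeting $I$ are short. There are at least $n$ of them, so they have a common idempotent image $e$. They divide $I$ into small intervals $G_0,\dots,G_{r+1}$, of which $G_1,\dots,G_r$ are whole children.

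For $1<i<r$, the images of the part of $I$ before $G_i$, of $G_i$ itself, and of the part after it do not depend on $i$. So either all these $G_i$ contain a cut or none does. This gives the third or the fourth witness.

*Witness for $\mu$.* Take the smallest $A\in\mathcal A_2$ containing $I$. If $A$ has depth $m$, then $u_I$ is constant, since $I\not\subseteq J$. Otherwise the maximal members of $\mathcal A_2$ strictly inside $A$ partition it, and those meeting $I$ are short.

None of the latter is stopping, since its parent would have to be $A$, and it would then not be short. They therefore have the same nearest stopping ancestor $S$, and their densities are within $1/n$ of $d(S)$. Each is a ruler or is contained in $J$. Any $z\in\mathbb D$ within $1/n$ of $d(S)$ gives the third witness.

Taking $n$ large proves Theorem 9. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 11

**Lemma 22.** *Suppose that each letter carries a finite nonempty set of rational vectors, its label, and let $C$ be a marker. On signals whose label $Z(B)$ is constant on each $C$-block $B$, the quantity $M(v)=\sum_B|B|\,Z(B)$ is tame.*

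*Proof.* A selector $\kappa$ chooses a vector $\kappa(Z)$ in each label $Z$. The integral of $\kappa$ along a signal is linear in $\mu$, and hence tame. Let $M_r(v)$ be the set of vectors obtained by cutting $v$ at block boundaries into at most $2r$ pieces and integrating one selector on each piece. By Corollary 10, $M_r$ is tame. Clearly $M_r(v)\subseteq M(v)$.

Conversely, fix vectors $z_B\in Z(B)$. Cut at both ends of every block containing a multiple of $|v|/r$. There are at most $2r$ pieces, each a single block or of length at most $|v|/r$. Independently for each piece and each label $Z$ occurring in it, choose a block $B$ of that piece with label $Z$, with probability proportional to $|B|$. Put $\kappa(Z)=z_B$ on that piece.

The resulting element of $M_r(v)$ has mean $\sum_B|B|z_B$. Pieces consisting of one block contribute no variance. The total variance is thus at most $b^2|v|^2/r$, where $b$ bounds the Euclidean norms of the vectors in the labels. Hence $\operatorname{dist}(M_r(v),M(v))\le b|v|/\sqrt r$, and Lemma 7 applies. ∎

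Let $h$ recognise $R$, and let $Q$ be its semigroup with an identity adjoined. For $p,q\in Q$, put
$$A_{pq}(u)=\{\mu(v):\pi v=u,\ p\,h(v)=q\}.$$
We call such a $v$ a run from $p$ to $q$. Then
$$A_{pq}(uu')=\bigcup_r\big(A_{pr}(u)+A_{rq}(u')\big),$$
and $\rho(u)=\{(p,q):A_{pq}(u)\ne\emptyset\}$ is a morphism into binary relations on $Q$. Since $\mathsf{Par}_R$ is a finite union of quantities $A_{pq}$, it suffices to show that these are tame.

Call a regular set $K$, over $\Sigma$ with possibly additional components, **good** if all restrictions $A_{pq}|_K$ are tame. Good sets are closed under finite union, regular subsets and, by Corollary 10, concatenation.

The set $K_0$ of signals whose $\Sigma$-component is elementary is good. Indeed, changes of time realise every probability vector with a given support. Thus $A_{pq}(u)/|u|$ is a union of open faces of the simplex. The faces that occur depend only on the two letters of $u$, and are found by emptiness tests for regular sets.

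**Lemma 23.** *Let $K$ be good, suppose that $\rho$ takes a single idempotent value $e$ on $K$, and let $C$ be a marker. Then the set $K^C$ of signals all of whose $C$-blocks lie in $K$ is good.*

*Proof.* The relation $e$ is transitive. A **class** is a maximal nonempty $D\subseteq Q$ with $D\times D\subseteq e$. Fix $L\ge2$. The quantity $Y_D=\bigcup_{p,q\in D}A_{pq}$, restricted to $K^{L-1}$, is tame.

*The annotation.* First, designate as **separators** the $C$-blocks whose index lies in one residue class modulo $L$. A global check bounds their total length by $|v|/L$; some residue satisfies it. Take $\delta\le1/L$. A **body** consists of the $L-1$ blocks between two consecutive separators.

Next, apply Lemma 8 to each $Y_D$, obtaining estimates $\gamma_D$. Finally, label each body $B$ with the sets $\gamma_D(v_B)$. Use the label $\{0\}$ where this set is empty, and outside the bodies. Correct labelling is a regular constraint. Let $M_D$ be the quantity of Lemma 22 for these labels, with the separator predicate as marker.

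*Stretches.* A **stretch** is a sequence of consecutive whole blocks, all in $K$, that begins and ends with a separator. Let $t$ be a stretch and let $p,q\in D$. Then
$$\operatorname{dist}\Big(A_{pq}(t),\sum_{B\text{ a body of }t}Y_D(v_B)\Big)\le\text{total length of the separators of }t.\tag{2}$$
In one direction, transitivity shows that a run from $p$ to $q$ is in $D$ at every block boundary. In the other, arbitrary runs on the bodies, with endpoints in $D$, can be connected across the separators, because $D\times D\subseteq e$.

*A bounded product.* For an annotated signal $w$ in $K^C$, consider factorisations at block boundaries
$$w=w_0t_1w_1\cdots t_kw_k,\qquad k\le|Q|,$$
where each $t_i$ is a stretch and each $w_i$ has between $1$ and $3L|Q|$ blocks. Consider also states $p=p_0,q_0,\dots,p_k,q_k=q$ such that $q_{i-1}$ and $p_i$ lie in a common class $D_i$. Let $G_{pq}(w)$ be the union, over all these choices, of
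$$\sum_iA_{p_iq_i}(w_i)+\sum_iM_{D_i}(t_i).$$
By Corollary 10, $G_{pq}$ is tame. Since $w_0$ and $w_k$ are nonempty, the stretches in a factor $v_I$ consist of whole blocks of $v$.

Every run on $w$ fits such a factorisation. Indeed, by transitivity, the boundaries at which it is in a given class are consecutive, and a state in no class occurs at most once. The boundaries thus form at most $|Q|$ groups, each a singleton or within one class. Among the blocks spanned by a group, omit the first and last, and take the longest stretch in the rest, if there is one. At most $(2L+1)|Q|$ blocks lie outside these stretches.

Now let $v$ be accepted, with $v_I$ in $K^C$. By (2), the distance between $A_{pq}(v_I)$ and $G_{pq}(v_I)$ is at most the length of the separators in $I$ plus the errors of the estimates on the bodies in $I$. The separators have total length at most $2|v|/L$. Inequality (1), with $\eta=L^{-1/2}$, controls the first contribution, and Lemma 8 controls the second.

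For large $L$ and sufficiently precise estimates, we have $\varepsilon$-reduced $A_{pq}|_{K^C}$ to $G_{pq}$. Lemma 7 concludes. ∎

Let $H$ be Simon's bound for $\rho$, and add markers $C_1,\dots,C_H$. Define $K_j$ as the set of concatenations of one, two or three signals from
$$K_{j-1}\ \cup\bigcup_{e\text{ idempotent}}\big(K_{j-1}\cap\rho^{-1}(e)\big)^{C_j}.$$
By Lemma 23, every $K_j$ is good.

Given a Simon tree of $u$, let $C_j$ mark the boundaries between children of nodes of height $j$. A factor of such a node either lies in one child, or consists of a suffix of a child, some whole children, and a prefix of a child. If there are whole children in the middle, they have a common idempotent image. By induction, every factor of a node of height at most $j$ lies in $K_j$.

The regular constraint "every factor lies in $K_H$", with no checks, is therefore a scheme. It reduces $A_{pq}$ to $A_{pq}|_{K_H}$ without error. ∎

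### B.2 Proof of Lemma 13

**Nested checks.** Call a signal **nested** if each boundary between $C_j$-blocks is also a boundary between $C_{j+1}$-blocks. Let $\mathsf{pen}_{>j}$ be the penalty of the checks with index greater than $j$. We show by downward induction on $j$ that
$$P_{j,R}(u)=\{(\mu(v),\mathsf{pen}_{>j}(v)):v\in R,\ \pi v=u\}$$
is tame for every regular set $R$ of nested signals. For $j=k$, this is Theorem 11.

For the step from $j$ to $j-1$, choose $h$ recognising $R$ and recording the information about $C_j$ used in Lemma 17. Whether $v_1\cdots v_m$ is the factorisation into $C_j$-blocks of a member of $R$ is then a regular property $\mathcal L$ of the word $h(v_1)\cdots h(v_m)$. By nesting, $\mathsf{pen}_{>j}$ is additive over this factorisation.

Let $R_s$ be the set of nested signals with image $s$. Apply the map $(y,t)\mapsto(y,t+\max(0,c_j\cdot y))$ to each $P_{j,R_s}$. Corollary 12, applied to these images and to $\mathcal L$, gives exactly $P_{j-1,R}$.

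Taking the infimum of the last coordinate of $P_{0,R}$ does not increase distances. So $m_R$ is tame in the nested case.

**Arbitrary checks.** Fix $L$. Extend the alphabet with markers $C'_1,\dots,C'_k$. Give each $C_j$-block a tag, which is either "discarded" or a pair $(i,a)$ with $1\le i\le k$ and $a\in\mathbb Z/L\mathbb Z$. Impose the following regular constraints.

- The new markers are nested.
- A block tagged $(i,a)$ lies in a single $C'_i$-block.
- No $C'_i$-block contains two $C_j$-blocks with the same tag $(i,a)$.

Replace the old checks as follows. For each $(j,i,a)$, use the marker $C'_i$ and the weights $c_j$ restricted to the $C_j$-blocks tagged $(i,a)$. Add one global check that charges $\|c_j\|$ per unit of time spent in a discarded $C_j$-block, for every $j$.

The new checks are nested, once suitably ordered. Their penalty satisfies
$$\mathsf{pen}\le\mathsf{pen}'\le\mathsf{pen}+\max_j\|c_j\|\cdot(\text{total length of the discarded blocks}).$$
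It therefore suffices to show that every $v$ has an admissible tagging whose discarded blocks have total length at most $k^2|v|/L$. Then $m_R$ is an effective uniform limit of tame quantities.

Let $\mathcal B_1$ be the family of all blocks of the $k$ checks, with multiplicity. In round $i$, choose points and blocks successively. The point $x_t$ is the least point of $\bigcup\mathcal B_i$ not covered by $B_1,\dots,B_{t-1}$. The block $B_t$ is a member of $\mathcal B_i$ containing $x_t$ that reaches furthest to the right. Remove the chosen blocks to obtain $\mathcal B_{i+1}$. They cover $\bigcup\mathcal B_i$, so the maximal overlap decreases and $\mathcal B_{k+1}$ is empty.

No member of $\mathcal B_i$ contains two of the points $x_t$. Hence there is a residue $a$ such that the members containing some $x_t$ with $t\equiv a\pmod L$ have total length at most $k|v|/L$. Tag these members as discarded, and call these points the breakpoints of round $i$. Give each chosen block $B_t$ not discarded so far the tag $(i,t\bmod L)$.

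Let $C'_i$ mark the breakpoints of rounds $1,\dots,i$. A block tagged $(i,a)$ contains none of them. If $B_t$ and $B_{t'}$ have the same tag and $t<t'$, then $(x_t,x_{t'}]$ contains a breakpoint of round $i$. The constraints therefore hold. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 16

Let $W\ge1$ bound the absolute values of the rates. Let $\tau_u$ be the operator $\Phi_u$ for the same arena with all rates zero. Equal infinite entries are at distance $0$. We have
$$\Phi_{uv}=\Phi_u\Phi_v,\qquad \Phi_u(x+\alpha)=\Phi_u(x)+\alpha\quad(\alpha\in\mathbb R),$$
$$\|\Phi_ux-\Phi_ux'\|\le\|x-x'\|,\qquad\|\Phi_ux-\tau_ux\|\le W|u|.\tag{3}$$
The first identity follows by splitting the wait that crosses from $u$ to $v$, since waiting preserves the owner. The other properties hold play by play.

For real $r$, we have $\tau_u(x)_q\le r$ exactly when Min can force, from $q$, a finite play ending in $\{p:x_p\le r\}$. Thus $u\mapsto\tau_u$ is a morphism into a finite semigroup, and every finite entry of $\tau_ux$ is an entry of $x$.

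Write $x=\sigma+y$, where $y$ is real and $\sigma\in\{-\infty,0,+\infty\}^Q$ is the **pattern** of $x$. The pattern of $\Phi_ux$ is $\tau_u\sigma$. This proves the second assertion of the theorem; effectivity follows from the next lemma.

**Lemma 24.** *For elementary $u$ of length $1$ and $x$ with rational or infinite entries, $\Phi_u(x)$ and $\tau_u(x)$ are computable.*

*Proof.* We use the following result of [4]: values are computable in one-clock games without resets, with integer weights of either sign and urgent locations. Infinite entries of $x$ can be replaced by rationals of sufficiently large absolute value, and denominators can be cleared.

The state reached by a positive wait from a given state depends only on whether the wait starts at time $0$. Let the owner first declare, in an urgent location, whether to wait. With one clock measuring time, we obtain a game of the above kind, except that a declared wait starting after time $0$ must have positive length. We show that dropping this requirement preserves the value.

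Run a strict play and a relaxed play together, at times $t'\ge t$ respectively. Moves without a wait, and waits until the end, are copied as such. Any other wait chosen in the strict play is copied with the same length. The $i$-th wait chosen in the relaxed play, until some $s<1$, is copied as a wait until $\max(s,t'+\varepsilon_i)$. Here $0<\varepsilon_i\le\varepsilon2^{-i}$ and $t'+\varepsilon_i<1$.

The lag $t'-t$ increases by at most $\varepsilon$ in total, so its total variation is at most $2\varepsilon$. The two plays are both infinite, or their weights differ by at most $2W\varepsilon$. This transfers Min's strategies in both directions. ∎

The **spread** $\operatorname{sp}(x)$ is the difference between the largest and smallest finite entries of $x$, or $0$ if there are none. The **width** of $(v,\sigma)$ is the largest number of finite entries of $\tau_{v'}\sigma$ over all suffixes $v'$ of $v$, including $v$ and the empty suffix.

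Partition the finite coordinates of $\sigma$ into nonempty sets $U$ and $U'$. Let $\sigma^\uparrow$ be $\sigma$ with $U'$ set to $-\infty$, and let $\sigma^\downarrow$ be $\sigma$ with $U$ set to $+\infty$. The partition is a **gap** for $(v,\sigma+y)$ if $\min_Uy-\max_{U'}y\ge3W|v|$.

**Lemma 25 (Splitting).** *For every gap,*
$$\operatorname{fin}\Phi_v(\sigma+y)=\operatorname{fin}\Phi_v(\sigma^\uparrow+y)+\operatorname{fin}\Phi_v(\sigma^\downarrow+y).$$
*If $\operatorname{sp}\Phi_v(\sigma+y)>(3|Q|+2)W|v|$, there is a gap for which $(v,\sigma^\uparrow)$ and $(v,\sigma^\downarrow)$ both have smaller width than $(v,\sigma)$.*

*Proof.* Let $c$ be the midpoint of the gap. On every suffix $v'$ of $v$, plays ending in $U$ have weight at least $c+W|v|/2$, and plays ending in $U'$ have weight at most $c-W|v|/2$.

Thus $\Phi_{v'}(\sigma^\uparrow+y)$ is obtained from $\Phi_{v'}(\sigma+y)$ by sending the entries below $c$ to $-\infty$. Similarly, $\sigma^\downarrow$ sends the entries above $c$ to $+\infty$. So the finite entries are partitioned between the two games, which proves the identity.

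By (3), the extreme finite entries of $\Phi_v(\sigma+y)$ are within $W|v|$ of finite entries of $\sigma+y$. Under the hypothesis, these two entries of $\sigma+y$ are more than $3|Q|W|v|$ apart, so there is a gap between them. Both resulting games have a finite entry on $v$.

A vector without finite entries is mapped to a vector without finite entries. Both games therefore have a finite entry on every suffix of $v$, and both widths decrease. ∎

We now prove, by induction on $n$, that the quantity of Theorem 16 is tame when restricted to the regular set of $u$ for which $(u,\sigma)$ has width at most $n$. Here $\sigma$ is the pattern of $x$. The case $n=0$ is trivial, and the case $n=|Q|$ is the theorem.

Fix $x$ and a small $\eta$ whose inverse is an integer. Put
$$N=\lceil2(3|Q|+2)W/\eta^2\rceil,\qquad b=2N(\|\operatorname{fin}x\|+W)/\eta.$$

**Certificates.** A **certificate** for a signal $v$ and a pattern $\varsigma$ is a triple $(y',y,e)$ with $y',y\in\mathbb R^Q$ such that
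$$\|\Phi_v(\varsigma+y)-(\tau_v\varsigma+y')\|\le e.$$
The **basic** certificates have $\|y\|\le b|v|$ and are of two kinds.

- *Crude:* $y'=\operatorname{fin}\tau_v(\varsigma+y)$ and $e=W|v|$.
- *Exact:* $y'=\operatorname{fin}\Phi_v(\varsigma+y)$ and $e=0$. This is allowed if $v$ is elementary, or if there is a gap whose two games have width less than $n$.

For each $\varsigma$, the basic certificates form a tame quantity. For a fixed rational vector $y/|v|$, this follows from Lemmas 24 and 25, scaling, and the induction hypothesis. In each of finitely many regular cases, $y/|v|$ ranges over a finite union of rational polytopes. By (3), finite nets of these polytopes give uniform approximations.

A **chain** for $(v,\varsigma)$ consists of a factorisation $v=v_1\cdots v_m$ with $m\le N$, and basic certificates $(y'_i,y_i,e_i)$ for $v_i$ and $\tau_{v_{i+1}\cdots v_m}\varsigma$. By (3), it yields the certificate
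$$\Big(y'_1,\ y_m,\ \sum_ie_i+\sum_{i<m}\|y_i-y'_{i+1}\|\Big).$$
Chain certificates form a tame quantity: place the factors' triples in separate coordinates, and apply Corollary 10 and Lemma 7.

**Estimates.** Consider any factorisation $u=u_r\cdots u_1u_0$. Put $\sigma_0=\sigma$ and $\sigma_{i+1}=\tau_{u_i}\sigma_i$. Take chain certificates $(y'_i,y_i,e_i)$ for $(u_i,\sigma_i)$. Let $\alpha_i$ be the largest finite entry of $\sigma_{i+1}+y'_i$, or $0$ if there is none. Define
$$z=\operatorname{fin}\Big(\sigma_{r+1}+y'_r+\sum_{i<r}\alpha_i\Big),$$
$$e=\big\|y_0-|u|\operatorname{fin}x\big\|+\sum_{i\ge1}\|y_i\|+\sum_ie_i+\sum_{i<r}\operatorname{sp}(\sigma_{i+1}+y'_i).$$
Applying (3) from right to left gives
$$\big\|\operatorname{fin}\Phi_u(|u|x)-z\big\|\le e.\tag{4}$$
The set $\mathcal E(u)$ of all such pairs $(z,e)$ is tame by Corollary 12 and Lemma 7. The control word records the patterns and identifies the two extreme factors, whose data occupy separate coordinates. Each factor is restricted to the regular set on which it transforms the patterns as recorded.

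**An estimate with small error exists.** Assume that $|u|=1$ and that $(u,\sigma)$ has width at most $n$. Choose a uniform grid containing $1-\eta$, so fine that its non-elementary cells have total length at most $\eta$.

Let $t_0$ be the largest grid point at most $1-\eta$ with $\operatorname{sp}\Phi_{u_{[t_0,1)}}(x)\le\eta$, or $0$ if there is none. Put $u_0=u_{[t_0,1)}$. While $t_{i-1}>0$, let $t_i$ be the largest smaller grid point with
$$\operatorname{sp}\Phi_{u_{[t_i,t_{i-1})}}(\sigma_i)\le\eta\,(t_{i-1}-t_i),$$
or $0$ if there is none. Put $u_i=u_{[t_i,t_{i-1})}$.

We build a chain for each $u_i$, of length $\ell$ say. If $u_i$ has at most $N$ cells, use the cells as windows. Otherwise, cut it at grid points into $N$ windows, with lengths between $\ell/(2N)$ and $2\ell/N$.

At the right end of each window, use the true vector of values, computed backwards from $x$ for $u_0$ and from $\sigma_i$ for the other factors. Its finite entries are bounded by $\|\operatorname{fin}x\|+W$ in $u_0$, where $\ell\ge\eta$, and by $W\ell$ in the other factors. The choice of $b$ therefore permits these vectors. Use an exact certificate where one is allowed, and a crude one otherwise.

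In a factor with at most $N$ cells, only non-elementary cells need crude certificates. In any other factor, consider a window that is not the leftmost. Suppose that its left end is at least $\eta\ell$ from the right end of the factor, or at least $\eta$ in the case of $u_0$. By maximality of $t_i$, the spread at its left end exceeds $\eta^2\ell$. By the choice of $N$, Lemma 25 provides an exact certificate.

The crude windows thus have total length at most $4\eta$. The four contributions, each at most $\eta$, are the non-elementary cells, the leftmost windows, the right end of $u_0$, and the right ends of the other factors. Each crude window contributes at most $2W$ times its length to the error of its chain. Hence $\sum_ie_i\le8W\eta$.

For $i<r$, the true spreads at the points $t_i$ sum to at most $2\eta$. The spread of $\sigma_{i+1}+y'_i$ exceeds the true one by at most $2e_i$. The first two terms in the definition of $e$ vanish. So $\mathcal E(u)$ contains a pair with $e\le26W\eta$.

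Finally, $\eta$-reduce $\mathcal E$ to a regular quantity, and output the first component of a pair with least second component. By (4), on every non-exceptional interval $I$ of width at most $n$, the error is at most $(26W+3)\eta|I|$. This completes the induction. ∎

### C.2 Proof of Theorem 18

Let $d$ be the number of clocks, and let $\beta$ bound the absolute weight of every finite play and of every suffix of one. We represent the value $+\infty$ by $\beta+2$. Since this is separated from all finite values, it suffices to prove that the represented value is tame.

Consider a play when it first reaches an integer time $k$, before any transition at that time. Let $p\in[0,1)^d$ list the fractional parts of the last reset times, counting time $0$ as a reset. The remaining relevant data $c$ range over a finite set. They are the location, the integer parts of the reset times, and the set of letters read since the last transition.

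Encode $p$ by singleton predicates on the stacked input $u$. Let $V_{k,c}(u,p)$ be the represented value of the rest of the game. Set it to $0$ if the predicates are not singletons, which is a regular condition. We prove that $V_{k,c}$ is tame by downward induction on $k$. For $k=T$, it is a final weight.

**Finite information about the new reset times.** Fix $\varepsilon<1/2$. Apply Lemma 17 to all functions $V_{k+1,c'}$, obtaining a common $g$ and $\eta$. Choose a positive integer $N\ge4d/\eta$. Add a marker $G$, the grid, which cuts $[0,1)$ into $N$ blocks.

The **type** of $p'\in[0,1)^d$ is the tuple of images under $g$ of the $N$ blocks of $(u,p')$. It is a regular function of $(u,G,p')$. For each type $\vartheta$, put
$$x_{c',\vartheta}(u,G)=\sup\{V_{k+1,c'}(u,p'):p'\text{ has type }\vartheta\},$$
with value $-\beta$ if the set is empty. This function is tame by Theorem 14.

Two signals $(u,p')$ and $(u,p'')$ differ in at most $2d$ blocks. Suppose that all blocks have length at most $2/N$. Then Lemma 17 shows that $x_{c',\vartheta}(u,G)$ is within $\varepsilon$ of $V_{k+1,c'}(u,p')$ for every $p'$ of type $\vartheta$. In particular, the two agree on whether the value is infinite.

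**One time unit is an arena.** Consider time $k+t$, with $0\le t<1$. If clock $i$ has not been reset during this unit, its constraints are determined by $c$ and the order between $t$ and $p_i$. If it has been reset, its value is less than $1$, and is zero exactly when the reset occurred at the current instant.

A finite state can record this information, together with the location, the letters read since the last transition, and whether time has elapsed since then. Waiting updates the state by an action of the input $(u,p,G)$.

The vector $p'$ at time $k+1$ is MSO-definable from $p$ and the sets of reset instants in this unit. Its type is therefore computed by a morphism on the input extended with those sets. Let the state also store the image of the past under this morphism, and the resets made at the current instant. The next positive wait incorporates those resets into the stored image.

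We obtain an arena whose plays are exactly the plays of $\mathcal G$ during $[k,k+1)$, and whose final state determines $c'$ and $\vartheta$.

**The induction step.** Let $\tilde V(u,p,G)$ be the represented value of this arena from its initial state, with final weights $x_{c',\vartheta}(u,G)$. Entries equal to $\beta+2$ are read as $+\infty$.

The function $\tilde V$ is tame. Indeed, replace the final weights by a regular estimate of precision $\varepsilon'<1/2$. On non-exceptional intervals, this identifies the infinite entries and, by (3), changes the value by at most $\varepsilon'$. The estimate takes finitely many values, and Theorem 16 applies to each of them. Lemma 7 combines these cases.

If all grid blocks have length at most $2/N$, splitting plays at time $k+1$ gives
$$|\tilde V(u,p,G)-V_{k,c}(u,p)|\le\varepsilon.$$
The length $\lambda(G)$ of the longest block is tame by Corollary 10. For a sufficiently large constant $\kappa$, computable from $N$ and a bound on $\tilde V$, the function
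$$\sup_{G\text{ with }N\text{ blocks}}\Big(\tilde V(u,p,G)-\kappa\big(\lambda(G)-1/N\big)\Big)$$
is therefore within $\varepsilon$ of $V_{k,c}(u,p)$. Indeed, the uniform grid incurs no deduction, and a grid with $\lambda(G)>2/N$ does worse than the uniform grid.

This function is tame by Theorem 14, so $V_{k,c}$ is tame by Lemma 7. For $k=0$, fix the initial data $c$ and take the supremum over the single, definable choice $p=0$. The result is the represented value of $\mathcal G$. ∎
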